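\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\med}{med}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{Minimax Density Estimation on Approximate Sparsity Classes without Uniform Boundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a uniformly bounded approximate sparsity class with decay index $k$, the minimax rate for density estimation is known to be $n^{-(2k-1)/(2k)}$, whatever the orthonormal basis. We determine what happens when boundedness is not assumed. Among bases whose $j$-th element is bounded by a multiple of $j^\gamma$, we find the exact slowest and fastest minimax rates for all $k>1/2$ and $\gamma\ge0$. For $k<\gamma+1$ they differ by a power of $n$, and every exponent between them occurs. A block thresholding estimator with no tuning parameter attains the worst-case rate without logarithmic loss, and it attains $n^{-(2k-1)/(2k)}$ for bounded densities with no growth condition on the basis. Against the minimax risk of each individual basis, adaptation to $k$ costs at most a factor $\log n$ in sample size, and for some bases this cost is necessary.
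\end{abstract}

\noindent\textbf{JEL classification codes:} C13; C14

\section{Introduction}

Orthogonal series estimators of a density go back to \cite{cencov}. Let $X_1,\dots,X_n$ be i.i.d.\ on $[0,1]$ with density $f=\sum_j\theta_j\phi_j$, where $\Phi=\{\phi_j\}_{j\ge1}$ is an orthonormal basis of $L^2[0,1]$. Replacing the first $J$ coefficients by sample means gives an estimator $\hat f_J$ with mean integrated squared error
\begin{equation}\label{eq:mise}
E_f\|\hat f_J-f\|^2=\sum_{j>J}\theta_j^2+\frac1n\sum_{j\le J}\Var_f\phi_j(X).
\end{equation}
Data-driven choices of the retained coefficients are studied by \cite{djkp}, \cite{bm} and \cite{rrt}, among many others. The variance term is usually bounded by a multiple of $J/n$, which is legitimate if $f$ is bounded or if $\|\sum_{j\le J}\phi_j^2\|_\infty\lesssim J$.

\cite{zhang} introduced the approximate sparsity class, in which the $j$-th largest coefficient is at most $Aj^{-k}$ and the first sum in (\ref{eq:mise}) is at most $CJ^{1-2k}$. Theorem 3.2 of that paper combines an entropy calculation with \cite{yb} to obtain the minimax rate $n^{-(2k-1)/(2k)}$. Theorem 4.2 there gives an adaptive thresholding estimator with risk $O((\log^2n/n)^{(2k-1)/(2k)})$. Both theorems assume uniform boundedness. The second also requires a lower bound on the variances and polynomial growth of $\|\phi_j\|_\infty$. If $\|\phi_j\|_\infty\lesssim j^\gamma$, boundedness of the class is guaranteed only for $k>\gamma+1$.

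In this paper we treat every $k>1/2$. For $k<\gamma+1$ the minimax rate depends on the basis, and we show that the exponents $\alpha$ for which it can equal $n^{-\alpha+o(1)}$ form exactly the interval
\begin{equation}\label{eq:interval}
\frac{2k-1}{2k+\beta}\le\alpha\le\frac{2\gamma+1}{2\gamma+2},
\qquad\text{where}\qquad
\beta:=\frac{2\gamma(\gamma+1-k)_+}{2\gamma+1}.
\end{equation}
Both extreme rates are found up to constants, including a logarithm that is necessary at $k=\gamma+1>1$. Each is attained by a basis that does not depend on $n$ or $k$.

We then construct an estimator that adapts to the slowest rate. It computes empirical coefficients on one sixth of the sample, and the other five sixths vote on which dyadic blocks to keep. For bounded densities its risk is $O(n^{-(2k-1)/(2k)})$ in any basis containing the constant function. This removes the logarithms and the regularity condition from Theorem 4.2 of \cite{zhang}. Finally, we find the worst-case price of adaptation when the benchmark is the minimax risk of the particular basis in use.

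The closest earlier work on unbounded densities is \cite{birge}. He shows by examples that metric dimension does not control the $L^2$ risk, and he proves a general model selection theorem for a non-constructive estimator. The logarithm-free rate for \emph{bounded} densities follows from his theory, and for regular bases from \cite{bm}, so in that case our contribution is only a simple explicit procedure. Unbounded densities in specific Fourier and wavelet classes are treated by \cite{efro} and \cite{rrt}. For general orthonormal systems, Theorem 8 of \cite{lo} is a median-of-means oracle inequality whose variance term carries a logarithmic factor. To our knowledge the range (\ref{eq:interval}), the bases that attain it, and the failure of adaptation on these classes are new. For comparison, inserting $\|\sum_{j\le J}\phi_j^2\|_\infty$ in (\ref{eq:mise}), as in (1.11) of \cite{birge}, gives $2\gamma$ in place of $\beta$, whereas $\beta<\gamma$ for all $\gamma>0$.

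Section 2 defines the classes, and Section 3 gives the minimax rates. Section 4 presents the estimator, the results on adaptation and two examples. Section 5 concludes. All proofs are in the appendix.

\section{Approximate Sparsity Class and Growth of the Basis}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$ with Lebesgue measure. A \emph{basis} always means a complete orthonormal sequence with $\phi_1=1$. Every density then has $\theta_1=1$, so we take $A\ge1$ throughout.

\begin{definition}[\citealp{zhang}]
For $k>1/2$, $A\ge1$ and $C>0$, the class $\Theta_k(\Phi,A,C)$ consists of the functions $f=\sum_j\theta_j\phi_j$ with
\[
|\theta_{(j)}|\le Aj^{-k}\quad(j\ge1),\qquad \sum_{j>J}\theta_j^2\le CJ^{1-2k}\quad(J\ge1),
\]
where $\theta_{(j)}$ is the $j$-th largest coefficient in absolute value. The set of probability densities in this class is $\tilde\Theta_k=\tilde\Theta_k(\Phi,A,C)$.
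\end{definition}

\begin{definition}
Fix $M\ge4$. For $\gamma\ge0$, let $\mathcal B_\gamma$ be the set of bases with $\|\phi_j\|_\infty\le Mj^\gamma$ for all $j$.
\end{definition}

The cosine basis is in $\mathcal B_0$, and the Haar and Legendre bases are in $\mathcal B_{1/2}$. The regularity condition of \cite{zhang} asks that $\max_{j\le n^p}\|\phi_j\|_\infty^2\le n/\log n$ for some $p>0$. If this holds for all large $n$, then $\Phi\in\mathcal B_{1/(2p)}$ for some $M$.

The minimax risk is
\[
R_n(\Phi,k):=\inf_{\hat f}\sup_{f\in\tilde\Theta_k(\Phi,A,C)}E_f\|\hat f-f\|^2 .
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities that hold for all large $n$, with constants that may depend on $k,A,C,\gamma,M$ but not on $n$, $f$ or $\Phi$.

Put $s:=k-1/2$. For $l\ge0$ let $I_l:=\{2^l+1,\dots,2^{l+1}\}$, and let $Q_l$ be the orthogonal projection onto the span of $\{\phi_j:j\in I_l\}$. Up to constants, the class is described by its block norms.

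\begin{lemma}\label{lm:blocks}
Every $f\in\tilde\Theta_k$ satisfies $\|Q_lf\|\le\sqrt C\,2^{-ls}$ for all $l$. Conversely, there is $a=a(k,A,C)\in(0,1/2]$ such that every density $f\in L^2$ with $\|Q_lf\|\le a2^{-ls}$ for all $l$ belongs to $\tilde\Theta_k$.
\end{lemma}

\section{Minimax Rates without Uniform Boundedness}

We first bound the variances in (\ref{eq:mise}). Define
\[
G_L:=\sum_{l=0}^L2^{l(\gamma+1-k)},\qquad L(m):=\Big\lfloor\frac{2\gamma m}{2\gamma+1}\Big\rfloor,\qquad f^{(L)}:=1+\sum_{l=0}^LQ_lf.
\]

\begin{lemma}\label{lm:var}
Let $\Phi\in\mathcal B_\gamma$ and $f\in\tilde\Theta_k$. For all $L,m\ge0$,
\[
\|f^{(L)}\|_\infty\lesssim G_L,\qquad \|f-f^{(L)}\|\lesssim2^{-Ls},\qquad \max_{j\le2^m}E_f\phi_j^2(X)\lesssim G_{L(m)}.
\]
\end{lemma}

Thus the variance at level $m$ is governed by the height that $f$ can reach at the lower level $L(m)$. With $\beta$ as in (\ref{eq:interval}) and $\kappa:=\max\{k,\gamma+1\}$, set
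\[
\overline r_n:=\begin{cases}(\log n/n)^{\frac{2k-1}{2k}}&\text{if }k=\gamma+1>1,\\ n^{-\frac{2k-1}{2k+\beta}}&\text{otherwise,}\end{cases}
\qquad
\underline r_n:=\begin{cases}(\log n/n)^{1/2}&\text{if }\gamma=0,\ k<1,\\ n^{-\frac{2\kappa-1}{2\kappa}}&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:minimax}
Let $\gamma\ge0$. There are bases $\Phi_\gamma^+,\Phi_\gamma^-\in\mathcal B_\gamma$, depending only on $\gamma$, such that for all $k>1/2$, $A\ge1$ and $C>0$:
\begin{itemize}
\item[(i)] $\displaystyle\sup_{\Phi\in\mathcal B_\gamma}R_n(\Phi,k)\asymp R_n(\Phi^+_\gamma,k)\asymp\overline r_n$;
\item[(ii)] $\displaystyle\inf_{\Phi\in\mathcal B_\gamma}R_n(\Phi,k)\asymp R_n(\Phi^-_\gamma,k)\asymp\underline r_n$.
\end{itemize}
\end{theorem}

The sets $\Theta_k(\Phi,A,C)$ for different bases are isometric, so their entropy cannot distinguish these rates. In $\Phi^+_\gamma$, the blocks up to level $L(m)$ can build a tall, narrow peak, and a quarter of the functions in block $m$ are supported under that peak. Their coefficients are therefore observed with large noise. In $\Phi^-_\gamma$, most basis functions are independent random variables, and the constraint $f\ge0$ forces a weighted $\ell^1$ bound on the coefficients. The proof shows that $\tilde\Theta_k(\Phi_\gamma^-,A,C)$ is uniformly bounded. Hence in Theorem 3.2 of \cite{zhang}, boundedness of $\Theta_k$ cannot be weakened to boundedness of its density subset.

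\begin{corollary}\label{col:range}
\begin{itemize}
\item[(i)] The relation $R_n(\Phi,k)\asymp n^{-(2k-1)/(2k)}$ holds for all $\Phi\in\mathcal B_\gamma$ if and only if $k>\gamma+1$ or $(k,\gamma)=(1,0)$.
\item[(ii)] Let $k<\gamma+1$. There is $\Phi\in\mathcal B_\gamma$ with $R_n(\Phi,k)=n^{-\alpha+o(1)}$ if and only if $\alpha$ satisfies (\ref{eq:interval}).
\end{itemize}
\end{corollary}

\section{Adaptive Density Estimation}

\subsection{Preliminaries}

Let $n\ge6$ and $N:=\lfloor n/6\rfloor$. Form six disjoint groups of $N$ observations, and write $P_vg$ for the average of a function $g$ over group $v\in\{0,\dots,5\}$. Group $0$ gives the block estimates
\[
g_l:=\sum_{j\in I_l}(P_0\phi_j)\,\phi_j .
\]
Keeping $g_l$ is better than replacing it by zero exactly when $\langle f,g_l\rangle>\|g_l\|^2/2$. Each of the other groups estimates the left side by $P_vg_l$, and we follow the majority.

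\begin{definition}\label{def:est}
Let
\[
T:=\Big\{l\ge0:\ 2^{l+1}\le n,\ \med_{1\le v\le5}P_vg_l>\tfrac12\|g_l\|^2\Big\},\qquad \tilde f:=1+\sum_{l\in T}g_l .
\]
The estimator $\hat f^*$ is the $L^2$ projection of $\tilde f$ onto the closed convex set of densities.
\end{definition}

As in \cite{zhang}, the projection can be computed by the algorithm of \cite{gajek}. The median of means goes back to \cite{ny}, and \cite{lo} use it for estimator selection. Our rule needs no variance estimate and no knowledge of $k,A,C,\gamma,M$ or $\|f\|_\infty$.

\subsection{Main results}

We start with an oracle inequality that makes no assumption on the size of $f$ or of the basis functions.

\begin{theorem}\label{thm:oracle}
There is an absolute constant $c$ such that, for every basis, every density $f\in L^2$ and every $n\ge6$,
\begin{align*}
E_f\|\hat f^*-f\|^2\le{}&2\min_{J=2^m\le n}\Big\{\sum_{j>J}\theta_j^2+\frac1N\sum_{j\le J}\Var_f\phi_j(X)\Big\}\\
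&+c\log n\,\inf_{\Gamma>0}\Big\{\frac\Gamma n+\|(f-\Gamma)_+\|^2\Big\}.
\end{align*}
\end{theorem}

The idea of comparing $f$ with a truncated version is taken from \cite{birge}. Here $\Gamma$ is not multiplied by the dimension $J$, which makes the second term negligible in the next theorem.

\begin{theorem}\label{thm:rates}
For all $k>1/2$, $A\ge1$ and $C>0$, the estimator $\hat f^*$ has the following properties.
\begin{itemize}
\item[(i)] For every basis and every $F\ge1$, with a constant depending only on $k$, $C$ and $F$,
\[
\sup_{f\in\tilde\Theta_k,\ \|f\|_\infty\le F}E_f\|\hat f^*-f\|^2\lesssim n^{-\frac{2k-1}{2k}}.
\]
\item[(ii)] For every $\gamma\ge0$,
\[
\sup_{\Phi\in\mathcal B_\gamma}\ \sup_{f\in\tilde\Theta_k(\Phi,A,C)}E_f\|\hat f^*-f\|^2\asymp\overline r_n .
\]
\end{itemize}
\end{theorem}

By Theorem \ref{thm:minimax}, the rate in (ii) cannot be improved even if all parameters are known. One might ask for more, namely an estimator that matches $R_n(\Phi,k)$ for the given $\Phi$ and all $k$. This is impossible in general, and the next theorem identifies the loss. Let $n':=\lfloor n/(2\lceil\log_2n\rceil+1)\rfloor$, so that $n'\asymp n/\log n$.

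\begin{theorem}\label{thm:price}
Fix $A\ge1$ and $C>0$.
\begin{itemize}
\item[(i)] For every basis $\Phi$ there is an estimator $\check f$, not depending on $k$, such that for all $k>1/2$,
\[
\sup_{f\in\tilde\Theta_k}E_f\|\check f-f\|^2\lesssim R_{n'}(\Phi,k)+1/n .
\]
\item[(ii)] There is $\Phi\in\mathcal B_6$ with $R_n(\Phi,3/2)\lesssim n^{-1/2}$ and $R_n(\Phi,5/2)\lesssim n^{-2/3}$, for which every estimator $\hat f$ with maximal risk $O(n^{-5/8})$ on $\tilde\Theta_{5/2}$ satisfies
\[
\sup_{f\in\tilde\Theta_{3/2}}E_f\|\hat f-f\|^2\gtrsim(\log n/n)^{1/2}\gtrsim R_{n'}(\Phi,3/2).
\]
\end{itemize}
\end{theorem}

Since $5/8<2/3$, part (ii) applies to any estimator that is within a power of $\log n$ of the minimax risk at $k=5/2$. A loss of this type is familiar in pointwise estimation, and our arguments follow \cite{lepski} and \cite{bl}. Here it occurs under integrated squared error. The estimator in (i) is not constructive.

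\subsection{Examples Using Cosine and Legendre Bases}

For a particular basis, Theorem \ref{thm:oracle} may give a better rate than $\overline r_n$. We illustrate this with the two bases discussed by \cite{zhang}. The cosine case is classical.

\begin{corollary}\label{col:examples}
For the cosine basis and the Legendre basis, and for every $k>1/2$,
\[
\sup_{f\in\tilde\Theta_k}E_f\|\hat f^*-f\|^2\asymp R_n(\Phi,k)\asymp n^{-\frac{2k-1}{2k}} .
\]
\end{corollary}

At $k=1$, for instance, the Legendre rate is $n^{-1/2}$. Other bases in $\mathcal B_{1/2}$ have minimax rates as slow as $n^{-4/9}$ and as fast as $n^{-2/3}$.

\section{Concluding Remarks}

Without uniform boundedness, the decay of the coefficients does not determine the minimax rate of density estimation. We have found the exact range of rates compatible with a given polynomial growth of the basis, an explicit estimator that adapts to the worst case, and the worst-case price of adapting basis by basis. We have not found a formula for $R_n(\Phi,k)$ valid for each individual basis, nor the smallest $\gamma$ at which adaptation can fail.

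\appendix

\section{Proofs for Section 3}

We construct bases on cubes $[0,1]^d$ with $d\le\infty$. Interleaving binary digits identifies each cube with $[0,1]$ as a measure space, up to null sets. This identification preserves norms, densities and risks.

Let $w_0=1,w_1,w_2,\dots$ be the Walsh functions. They form an orthonormal basis of $L^2[0,1]$ and take the values $\pm1$. If $d$ is a power of two, then $w_0,\dots,w_{d-1}$ span the indicators of the dyadic intervals $D_1,\dots,D_d$ of length $1/d$. The constant $a$ is always that of Lemma \ref{lm:blocks}, which is proved in Appendix C together with the other auxiliary lemmas.

\subsection{Proof of Lemma \ref{lm:var}}

By the Cauchy--Schwarz inequality and Lemma \ref{lm:blocks},
\begin{equation}\label{eq:supblock}
\|Q_lf\|_\infty\le\|Q_lf\|\,2^{l/2}M2^{(l+1)\gamma}\lesssim2^{l(\gamma+1-k)} .
\end{equation}
Summing gives the first bound. The second is the tail condition. For the third, let $L=L(m)$ and $j\le2^m$. Then $\|\phi_j^2\|\le\|\phi_j\|_\infty\le M2^{m\gamma}\le M2^{(L+1)(\gamma+1/2)}$, so
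\[
\int\phi_j^2f\le\|f^{(L)}\|_\infty+\|f-f^{(L)}\|\,\|\phi_j^2\|\lesssim G_L+2^{L(\gamma+1-k)}\lesssim G_L .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

Steps 1--3 prove (i), and Steps 4--6 prove (ii).

\emph{Step 1: Upper bound for every basis.} Let $m_n$ be the least $m\ge2$ with $2^{2km}G_{L(m)}\ge n$. We have $G_{L(m)}\asymp m$ if $k=\gamma+1>1$, and $G_{L(m)}\asymp2^{\beta m}$ otherwise. Hence
\begin{equation}\label{eq:balance}
2^{-2sm_n}\asymp 2^{m_n}G_{L(m_n)}/n\asymp\overline r_n .
\end{equation}
By (\ref{eq:mise}) with $J=2^{m_n}$ and Lemma \ref{lm:var}, $R_n(\Phi,k)\lesssim\overline r_n$ for all $\Phi\in\mathcal B_\gamma$.

\emph{Step 2: The basis $\Phi_\gamma^+$.} Work on $[0,1]^3$ with coordinates $(x,y,z)$. Put $q:=2^{2\gamma+1}\ge2$, $S_l:=[0,q^{-l}]$ and $\delta_l:=q^l\one_{S_l}(x)$. The $\delta_l$ are densities, $\delta_0=1$, and $\langle\delta_l,\delta_{l'}\rangle=q^{\min(l,l')}$. Therefore the functions
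\[
u_l:=\frac{\delta_l-\delta_{l-1}}{(q^l-q^{l-1})^{1/2}},\qquad l\ge1,
\]
are orthonormal and have mean zero. They satisfy $\|u_l\|_\infty\le q^{l/2}$.

Assign to each $u_l$ its own set of $2^{l-1}-1$ functions from $\{w_{3i+1}(z):i\ge0\}$, and apply Lemma \ref{lm:mix}(i). This gives $2^{l-1}$ orthonormal functions whose span contains $u_l$. They are bounded by $\sqrt2\,2^{l\gamma}+1+\sqrt2\le4\cdot2^{l\gamma}$. Place them in block $I_l$.

For $m\ge2$, also place in $I_m$ the $2^{m-2}$ functions
\begin{equation}\label{eq:probe}
q^{L(m)/2}\,\one_{S_{L(m)}}(x)\,w_i(y)\,w_{3m}(z),\qquad0\le i<2^{m-2}.
\end{equation}
They are bounded by $q^{L(m)/2}\le2^{m\gamma}$. The Walsh factors show that all functions placed so far, together with $\phi_1=1$, form an orthonormal system $U$.

Apply Lemma \ref{lm:mix}(ii) with $W=\{w_{3i+2}(z):i\ge0\}$. As test functions take $\one_D(x)w_i(y)w_{i'}(z)$, where $D$ is a dyadic interval with positive left endpoint. Their span is dense. Each is orthogonal to all but finitely many members of $U\cup W$, because $u_l$ vanishes for $x\notin S_{l-1}$ and the $w_i(z)$ are orthogonal. We obtain an infinite orthonormal basis of $U^\perp$ bounded by $4$, and we place it in the infinitely many vacant positions. The result is a basis $\Phi_\gamma^+\in\mathcal B_\gamma$.

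\emph{Step 3: Lower bound for $\Phi^+_\gamma$.} Let $m=m_n$ and $L=L(m)$, so that $L<m$. Put
\[
f_0:=1+\sum_{l=1}^Lt_l(\delta_l-\delta_{l-1}),\qquad t_l:=a2^{-l(k+\gamma)} .
\]
Since $1>t_1>t_2>\dots>0$, summation by parts shows that $f_0$ is a convex combination of $\delta_0,\dots,\delta_L$, hence a density. Its $l$-th term lies in the range of $Q_l$ and has norm at most $t_lq^{l/2}=a2^{-ls}$. For $x\in S_L$,
\[
f_0=1+\sum_{l=1}^Lt_l(q^l-q^{l-1})\ge1+\frac a2\sum_{l=1}^L2^{l(\gamma+1-k)}\ge\frac a2G_L .
\]
Let $d=2^{m-2}$ and $\rho=(a/4)2^{-ms}d^{-1/2}$, and define
\[
v_i:=(dq^L)^{1/2}\one_{S_L}(x)\one_{D_i}(y)w_{3m}(z),\qquad 1\le i\le d.
\]
These functions are orthonormal and lie in the span of (\ref{eq:probe}). For $\epsilon\in\{\pm1\}^d$, the perturbation $\rho\sum_i\epsilon_iv_i$ has mean zero and norm $(a/4)2^{-ms}$. It vanishes for $x\notin S_L$, and its absolute value is at most
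\[
\frac a42^{-ms}q^{L/2}\le\frac a42^{L(\gamma+1-k)}\le\frac a4G_L=:H .
\]
So $f_\epsilon:=f_0+\rho\sum_i\epsilon_iv_i$ is a density that is at least $H$ for $x\in S_L$. By Lemma \ref{lm:blocks} it belongs to $\tilde\Theta_k$. The choice of $m$ gives $n\rho^2=(a^2/4)n2^{-2km}\le H$. Lemma \ref{lm:assouad} and (\ref{eq:balance}) yield $R_n(\Phi^+_\gamma,k)\gtrsim d\rho^2\asymp\overline r_n$.

\emph{Step 4: Lower bound for every basis.} The first argument is standard; compare the lower bound for bounded regression functions in \cite{fs}. Let $m$ be the least integer with $2^{2\kappa m}\ge n$. Put $b=\min\{a,2^{-\gamma-1}/M\}$ and $\rho=b2^{-m\kappa}$. The function $\rho\sum_{j\in I_m}\epsilon_j\phi_j$ has norm at most $a2^{-ms}$ and is bounded by $2^m\rho M2^{(m+1)\gamma}\le1/2$. Lemmas \ref{lm:blocks} and \ref{lm:assouad}, with $f_0=1$ and $H=1/2$, give
\[
R_n(\Phi,k)\gtrsim2^m\rho^2\asymp n^{-(2\kappa-1)/(2\kappa)}.
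\]

Now suppose that $\gamma=0$ and $k<1$, so that $2s<1$. Let $d=\lceil(n/\log n)^{1/2}\rceil$, let $m$ be the largest integer with $2^{2sm}\le d$, and put $K=\lfloor2^m/d\rfloor$. Then $\log K\asymp\log n$. Take $d$ disjoint subsets of $I_m$ of size $K$, and call a choice of one index from each subset a word. At most $2^dK^{d/2}$ words differ from a given word in $d/2$ or fewer places. Greedy selection therefore gives a set $\mathcal W$ of at least $(\sqrt K/2)^d$ words, any two of which differ in more than $d/2$ places. In particular $\log|\mathcal W|\gtrsim d\log n$.

For $0<b'\le b$, the functions $1+(b'/d)\sum_{j\in\omega}\phi_j$, $\omega\in\mathcal W$, belong to $\tilde\Theta_k$ by Lemma \ref{lm:blocks}. Their squared distances from each other and from $1$ are at least $b'^2/d$. The Kullback--Leibler divergence of each $n$-sample from the uniform one is at most $nb'^2/d\le b'^2d\log n$. For a small constant $b'$ this is below $\frac1{10}\log|\mathcal W|$. Theorem 2.5 of \cite{tsybakov} then bounds the minimax risk below by a constant times the squared separation, so $R_n(\Phi,k)\gtrsim1/d\asymp\underline r_n$.

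\emph{Step 5: The basis $\Phi_\gamma^-$.} Let $\Lambda$ be the set of integers $j\ge3$ that are not powers of two. The only index of $I_l$ outside $\Lambda$ is $2^{l+1}$. Work on the cube with coordinates $z$ and $(x_j)_{j\in\Lambda}$. For $j\in\Lambda$, let $\phi_j$ be a function of $x_j$ that takes each of the values $\pm j^\gamma$ on a set of measure $j^{-2\gamma}/2$ and is zero elsewhere.

Apply Lemma \ref{lm:mix}(ii) to $U=\{1\}\cup\{\phi_j:j\in\Lambda\}$ and $W=\{w_i(z):i\ge1\}$. The test functions are the finite products of Walsh functions of distinct coordinates. Place the resulting functions in positions $2,4,8,\dots$. This defines $\Phi_\gamma^-\in\mathcal B_\gamma$.

Let $f\in\tilde\Theta_k$. By Lemma \ref{lm:blocks},
\[
1+4\sum_{l\ge0}|\theta_{2^{l+1}}|\le B:=1+\frac{4\sqrt C}{1-2^{-s}} .
\]
We use the classical argument for the Sidon property of independent signs. For a finite $\Lambda_0\subset\Lambda$, let $\Omega$ be the set on which $\phi_j=-j^\gamma\sign\theta_j$ for all $j\in\Lambda_0$, with $\sign0=1$. This set has positive measure, so averaging over it is a continuous functional on $L^2$. By independence, $\phi_j$ has average zero on $\Omega$ for $j\in\Lambda\setminus\Lambda_0$. Averaging the series of $f\ge0$ gives $0\le B-\sum_{j\in\Lambda_0}j^\gamma|\theta_j|$. Hence
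\begin{equation}\label{eq:l1}
\sum_{j\in\Lambda}j^\gamma|\theta_j|\le B .
\end{equation}
It follows that $\|f\|_\infty\le F:=2B$, and so $E_f\phi_j^2(X)\le F$ for all $j$. If $k\ge\gamma+1$, then (\ref{eq:mise}) with $J\asymp n^{1/(2k)}$ gives $R_n(\Phi^-_\gamma,k)\lesssim\underline r_n$.

\emph{Step 6: Upper bound for $\Phi_\gamma^-$ when $k<\gamma+1$.} We use soft thresholding, as is done for $\ell^1$ bodies in Gaussian noise by \cite{dj94,dj98}. Choose $m$ with $2^m\asymp n^{1/(2\gamma+2)}$, and put $l^*=\lceil(\log_2n)/(2s)\rceil$. Blocks beyond $l^*$ are estimated by zero, at a cost of at most $C/n$.

For $l\le l^*$ and $j\in I_l$, form $V_l:=5+2(l-m)_+$ disjoint groups of $\lfloor n/V_l\rfloor$ observations. Let $Z_j$ be the median of the group means of $\phi_j$. Each group mean has expected absolute error at most $\eta_l:=(2FV_l/n)^{1/2}$. Put $\lambda_l=16\eta_l$ and $\hat\theta_j=\sign(Z_j)(|Z_j|-\lambda_l)_+$.

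If $|Z_j-\theta_j|\le\lambda_l$, then $|\hat\theta_j-\theta_j|\le\min\{|\theta_j|,2\lambda_l\}$. Soft thresholding is $1$-Lipschitz, so in general
\[
|\hat\theta_j-\theta_j|\le\min\{|\theta_j|,2\lambda_l\}+(|Z_j-\theta_j|-\lambda_l)_+ .
\]
By Lemma \ref{lm:median},
\[
E_f(\hat\theta_j-\theta_j)^2\lesssim\min\{\theta_j^2,V_l/n\}+V_l2^{-V_l}/n .
\]
The second terms sum to $O(2^m/n)$, and so do the first terms with $l\le m$. The powers of two contribute $O(\log^2n/n)$. For the remaining indices use $\min\{\theta_j^2,V_l/n\}\le|\theta_j|(V_l/n)^{1/2}$. By (\ref{eq:l1}) their sum is at most
\[
Bn^{-1/2}\max_{m<l\le l^*}2^{-l\gamma}V_l^{1/2}\lesssim\begin{cases}2^{-m\gamma}n^{-1/2}&\text{if }\gamma>0,\\(\log n/n)^{1/2}&\text{if }\gamma=0.\end{cases}
\]
Since $2^m/n\asymp2^{-m\gamma}n^{-1/2}\asymp n^{-(2\gamma+1)/(2\gamma+2)}$, the total risk is $O(\underline r_n)$. \qed

\subsection{Proof of Corollary \ref{col:range}}

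Part (i) and the necessity in (ii) follow from the formulas for $\overline r_n$ and $\underline r_n$. For sufficiency, note that $\mathcal B_{\gamma'}\subset\mathcal B_\gamma$ for $0\le\gamma'\le\gamma$, and that the exponents in Theorem \ref{thm:minimax} are continuous in $\gamma'$. The bases $\Phi^+_{\gamma'}$ give all exponents from $(2k-1)/(2k+\beta)$ to $1-1/(2k)$. The bases $\Phi^-_{\gamma'}$ give all exponents from $1-1/(2\max\{k,1\})$ to $(2\gamma+1)/(2\gamma+2)$.

It remains to treat $k<1$ and $\alpha=2s/(2s+\tau)$ with $2s<\tau<1$. Repeat Step 5 with $\gamma=0$ and two additional coordinates $y,z'$. Before completing the system, remove $d_l:=2^{\lfloor\tau l\rfloor}$ indices of $I_l$ from $\Lambda$, for each $l\ge1$, and fill these positions with $w_i(y)w_l(z')$, $0\le i<d_l$. The completed basis is bounded by $4$. The new functions have average zero on $\Omega$, so (\ref{eq:l1}) still holds.

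Step 6 with $F=16$ estimates the coefficients of all other basis functions with total risk $O((\log n/n)^{1/2})$. Let $m$ be the least integer with $2^{m(2s+\tau)}\ge n$. Estimate the coefficients of the new functions by sample means for $l\le m$ and by zero for $l>m$. This costs $O(2^{m\tau}/n+2^{-2ms})=O(n^{-\alpha})$, which dominates because $\alpha<1/2$.

For the lower bound apply Lemmas \ref{lm:blocks} and \ref{lm:assouad} with $f_0=1$, $H=1/2$, $d=d_m$, $v_i=d^{1/2}\one_{D_i}(y)w_m(z')$ and $\rho=a2^{-ms}d^{-1/2}$. The perturbations are bounded by $a\le1/2$, and $n\rho^2\le2a^2\le H$. Hence $R_n(\Phi,k)\gtrsim2^{-2ms}\asymp n^{-\alpha}$. \qed

\section{Proofs for Section 4}

\subsection{Proof of Theorem \ref{thm:oracle}}

Projection onto a closed convex set containing $f$ does not increase the loss, so it suffices to consider $\tilde f$. Fix $\Gamma>0$ and put $\eta:=(\Gamma/N)^{1/2}+2\|(f-\Gamma)_+\|$.

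\emph{Step 1: Accuracy of one vote.} Let $\|g\|=1$, and let $\chi=\min\{1,\Gamma/f\}$, with $\chi=1$ where $f=0$. Then
\[
\int(g\chi)^2f\le\Gamma,\qquad\int|g|(1-\chi)f=\int|g|(f-\Gamma)_+\le\|(f-\Gamma)_+\| .
\]
Write $g=g\chi+g(1-\chi)$. Bound the sampling error of the first part by its standard deviation, and that of the second part by twice its absolute mean. This gives $E_f|P_vg-\langle f,g\rangle|\le\eta$.

\emph{Step 2: Loss in one block.} Define
\[
\Delta_l:=\Big|\med_{1\le v\le5}P_vg_l-\langle f,g_l\rangle\Big|\Big/\|g_l\|,
\]
with $\Delta_l=0$ if $g_l=0$. Conditionally on group $0$, Step 1 and Lemma \ref{lm:median} give $E_f\Delta_l^2\le768\eta^2$.

The error in block $l$ is $e_1:=\|g_l-Q_lf\|$ if the block is kept, and $e_0:=\|Q_lf\|$ otherwise. We have $e_1^2-e_0^2=\|g_l\|^2-2\langle f,g_l\rangle$. If the vote selects the strictly larger error, then $\|g_l\|^2/2$ lies between the median and $\langle f,g_l\rangle$. In that case
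\[
|e_1^2-e_0^2|\le2\Delta_l\|g_l\|\le2\Delta_l(e_0+e_1),
\]
so $|e_1-e_0|\le2\Delta_l$. Thus, whenever $2^{l+1}\le n$,
\[
\|Q_l(\tilde f-f)\|^2\le2\min\{\|g_l-Q_lf\|^2,\|Q_lf\|^2\}+8\Delta_l^2 .
\]

\emph{Step 3: Conclusion.} Fix $J=2^m\le n$. For $l<m$, bound the minimum by its first entry, whose expectation is $N^{-1}\sum_{j\in I_l}\Var_f\phi_j(X)$. For $l\ge m$, use the second entry. Blocks with $2^{l+1}>n$ have squared error $\|Q_lf\|^2$. There are at most $\log_2n$ terms $\Delta_l^2$, and $N\ge n/12$. Summing over $l$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:rates}}

For (i), use $\Var_f\phi_j(X)\le F$, and take $\Gamma=F$ and $J\asymp n^{1/(2k)}$ in Theorem \ref{thm:oracle}.

For (ii), take $J=2^{m_n}$, which is at most $n$ for large $n$. By Lemma \ref{lm:var} and (\ref{eq:balance}), the first term in Theorem \ref{thm:oracle} is $O(\overline r_n)$. In the second term take $\Gamma=\|f^{(L)}\|_\infty$. Then $(f-\Gamma)_+\le|f-f^{(L)}|$, so this term is at most a constant times
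\begin{equation}\label{eq:rem}
\log n\,\inf_{L\ge0}\Big\{\frac{G_L}n+2^{-2Ls}\Big\}\lesssim\begin{cases}n^{-\frac{2k-1}{k+\gamma}}\log n&\text{if }k<\gamma+1,\\ n^{-1}\log^2n&\text{if }k\ge\gamma+1.\end{cases}
\end{equation}
Here we chose $2^L\asymp n^{1/(k+\gamma)}$ in the first case and $2^{2Ls}\asymp n$ in the second. The second bound is $o(\overline r_n)$. So is the first, since for $1/2<k<\gamma+1$,
\[
2k+\beta=k+\gamma+1-\frac{\gamma+1-k}{2\gamma+1}>k+\gamma+\frac12 .
\]
The matching lower bound is Theorem \ref{thm:minimax}(i). \qed

\subsection{Proof of Theorem \ref{thm:price}}

\emph{Step 1: Proof of (i).} All the classes lie in the ball $\mathcal K=\{h:\|h-1\|^2\le C\}$, and they decrease as $k$ increases. For $0\le t\le t^*:=\lceil\log_4n\rceil$, put $r_t=\sqrt C\,2^{-t}$. Let $\mathcal G_t$ be the union of those $\tilde\Theta_k$ with $R_{n'}(\Phi,k)\le r_t^2$. The sets $\mathcal G_t$ decrease in $t$, and $\mathcal G_0$ contains every class.

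There is an estimator based on $n'$ observations with risk at most $2r_t^2$ on $\mathcal G_t$. Indeed, a nonempty $\mathcal G_t$ is the union of an increasing sequence of classes, each of which has a $\mathcal K$-valued estimator with this risk bound. These estimators are bounded in the Hilbert space $L^2([0,1]^{n'};L^2)$, so a subsequence converges weakly. The risk at a fixed $f$ is convex in the estimator and lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous, and the limit has the required property.

Apply this estimator to $V=2\lceil\log_2n\rceil+1$ disjoint groups. Let $\mathcal K_t$ be the open set of functions at distance less than $8r_t$ from more than half of the $V$ estimates. Two majorities intersect, so $\mathcal K_t$ has diameter at most $16r_t$. For $f\in\mathcal G_t$, Markov's inequality and a union bound give $P_f(f\notin\mathcal K_t)\le2^V32^{-V/2}\le2^{-V}$.

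Fix a dense sequence in $\mathcal K$. Let $\check f$ be its first element in $\mathcal K_0\cap\dots\cap\mathcal K_t$, for the largest $t\le t^*$ for which there is one. If there is no such $t$, set $\check f=1$. Given $k$, let $t\le t^*$ be the largest index with $R_{n'}(\Phi,k)\le r_t^2$. Then $r_t^2\le4R_{n'}(\Phi,k)+C/n$. For $f\in\tilde\Theta_k$ we have $f\in\mathcal K_0\cap\dots\cap\mathcal K_t$, except with probability at most $(t^*+1)2^{-V}\le1/n$. On that event $\check f\in\mathcal K_t$, so $\|\check f-f\|\le16r_t$. Otherwise the loss is at most $4C$. This proves (i).

\emph{Step 2: The basis for (ii).} Work on $[0,1]^2$ with coordinates $(x,z)$. For $l\ge1$, choose disjoint intervals $S_l,S_l'\subset(2^{-l},2^{1-l})$ of lengths $2^{-12l}$ and $2^{-8l}$. Put
\[
u_l:=\frac{2^{6l}\one_{S_l}(x)-2^{2l}\one_{S_l'}(x)}{(1+2^{-4l})^{1/2}},\qquad e_l:=w_{2l}(z),\qquad v_l:=2^{6l}\one_{S_l}(x)w_1(z).
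\]
Together with $1$, these functions are orthonormal. Place $(u_l+e_l)/\sqrt2$ in $I_l$, and place $(u_l-e_l)/\sqrt2$ and $v_l$ in $I_{2l}$. Fill the other positions by Lemma \ref{lm:mix}(ii), using $W=\{w_{2i+1}(z):i\ge1\}$ and the test functions $\one_D(x)w_i(z)$, where $D$ is dyadic with positive left endpoint. The resulting basis is in $\mathcal B_6$.

\emph{Step 3: Upper bounds for known $k$.} Let $s\in\{1,2\}$ and $f\in\tilde\Theta_k$. Denote the inner products of $f$ with $u_l,e_l,v_l$ by $\xi_l,\xi_l',\xi_l''$. By Lemma \ref{lm:blocks},
\[
|\xi_l|+|\xi_l'|\lesssim2^{-ls},\qquad|\xi_l-\xi'_l|+|\xi_l''|\lesssim2^{-2ls}.
\]
Write $f=h+\sum_l(\xi_lu_l+\xi_l''v_l)$. The series of $h$ involves only functions bounded by $4$, so $\|h\|_\infty\lesssim\sum_l2^{l/2-ls}\lesssim1$. Nonnegativity of $f$ for $x\in S_l'$ now gives $(\xi_l)_+\lesssim2^{-2l}$. Consequently $f\lesssim2^{4l}$ for $x\in S_l\cup S_l'$, and $E_fu_l^2+E_fv_l^2\lesssim2^{4l}$.

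Choose $L$ with $2^{4L}\asymp n^{1/(s+1)}$. Use sample means for the coefficients of the completing functions with index at most $n^{1/(2s+1)}$, for $\xi'_l$ with $l\le\log_2n$, and for $\xi_l,\xi_l''$ with $l\le L$. For $L<l\le\log_2n$, estimate $\xi_l$ by the estimate of $\xi_l'$. Keep the constant term $1$ and estimate everything else by zero. The risk is at most a constant times
\[
n^{-2s/(2s+1)}+\frac{\log n}n+\frac{2^{4L}}n+2^{-4Ls}\lesssim n^{-s/(s+1)} .
\]
This gives both upper bounds in (ii).

\emph{Step 4: The cost of adaptation.} Let $a$ be admissible in Lemma \ref{lm:blocks} for both values of $k$, and put $b=a/2$. Let $l$ be the least integer with $2^{8l}\ge10n/\log n$. Set $\Delta=b4^{-l}/2$ and
\[
f_0:=1+b4^{-l}(u_l+e_l),\qquad f_1:=f_0+\Delta v_l .
\]
Then $f_0\ge1/2$ everywhere, and $f_0\ge b2^{4l}/2=\Delta\|v_l\|_\infty$ for $x\in S_l$. So both functions are densities. Lemma \ref{lm:blocks} gives $f_0\in\tilde\Theta_{5/2}$ and $f_1\in\tilde\Theta_{3/2}$. Also $\Delta^2\asymp(\log n/n)^{1/2}$ and $\int(f_1-f_0)^2/f_0\le2^{-8l}$. Under $f_0$, the likelihood ratio of the sample therefore has second moment at most $(1+2^{-8l})^n\le n^{1/10}$.

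Let $\Omega=\{\|\hat f-f_0\|\ge\Delta/2\}$. The assumed risk bound and Markov's inequality give $P_{f_0}(\Omega)=O(n^{-1/8})$. By the Cauchy--Schwarz inequality, $P_{f_1}(\Omega)^2\le n^{1/10}P_{f_0}(\Omega)\to0$. Outside $\Omega$ we have $\|\hat f-f_1\|\ge\Delta/2$. Hence $E_{f_1}\|\hat f-f_1\|^2\gtrsim(\log n/n)^{1/2}$. Finally, Step 3 gives $R_{n'}(\Phi,3/2)\lesssim(\log n/n)^{1/2}$. \qed

\subsection{Proof of Corollary \ref{col:examples}}

The upper bound for the cosine basis is Theorem \ref{thm:rates}(ii) with $\gamma=0$. For the Legendre basis, Bernstein's inequality \citep[Theorem 7.3.3]{szego} gives $\phi_j(x)^2\le(x(1-x))^{-1/2}$. By (\ref{eq:supblock}) with $\gamma=1/2$, for $p>2$,
\[
\|Q_lf\|_p\le\|Q_lf\|^{2/p}\|Q_lf\|_\infty^{1-2/p}\lesssim2^{l(1-2/p-s)} .
\]
Choose $p>2$ with $1-2/p<s$. Then $\|f\|_p\lesssim1$. The function $(x(1-x))^{-1/2}$ belongs to $L^{p/(p-1)}$, so $E_f\phi_j^2(X)\lesssim1$ by H\"older's inequality. Theorem \ref{thm:oracle} and (\ref{eq:rem}) give the upper bound, because $k+1/2<2k$.

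For the lower bound, note that the two bases consist of eigenfunctions of $\mathcal Lg=-g''$ and $\mathcal Lg=-(x(1-x)g')'$, respectively. The eigenvalues on $I_l$ are at least $4^l$. Take $\psi\in C_c^\infty(0,1)$ with mean zero and norm one. Let $d=\lceil n^{1/(2k)}\rceil$, $v_i(x)=d^{1/2}\psi(dx-i+1)$ for $1\le i\le d$, and $\rho=bd^{-k}$. For $g=\rho\sum_i\epsilon_iv_i$ and a fixed integer $r\ge s/2$,
\[
\|g\|=bd^{-s},\qquad\|g\|_\infty\le b\|\psi\|_\infty,\qquad\|\mathcal L^rg\|\lesssim bd^{2r-s}.
\]
Integration by parts gives $\|Q_lg\|\lesssim bd^{-s}\min\{1,(d2^{-l})^{2r}\}\le b2^{-ls}$. For a small constant $b$, Lemmas \ref{lm:blocks} and \ref{lm:assouad} apply with $f_0=1$ and $H=1/2$. They give $R_n(\Phi,k)\gtrsim d^{1-2k}$. \qed

\section{Additional Technical Results}

\begin{proof}[Proof of Lemma \ref{lm:blocks}]
The first claim is the tail condition at $J=2^l$. For the converse, let $2^l\le J<2^{l+1}$. Summing over the blocks from $l$ on gives $\sum_{j>J}\theta_j^2\le c_sa^2J^{-2s}$, where $c_s=4^s/(1-4^{-s})$. Also $|\theta_{(1)}|=1\le A$. For $j\ge2$, at least $j/2$ of the $j$ largest coefficients have index above $\lfloor j/2\rfloor\ge j/3$. Thus
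\[
\theta_{(j)}^2\le(2/j)\,c_sa^2(j/3)^{-2s}=2\cdot3^{2s}c_sa^2j^{-2k}.
\]
Both defining inequalities hold when $a$ is small enough.
\end{proof}

Part (i) of the next lemma is the matrix device of \cite{olevskii}. Its use for completing bounded systems follows \cite{op}.

\begin{lemma}\label{lm:mix}
\begin{itemize}
\item[(i)] Let $d$ be a power of two, and let $g,e_1,\dots,e_{d-1}$ be orthonormal with $|e_i|\le1$. Their span has an orthonormal basis bounded by $d^{-1/2}\|g\|_\infty+1+\sqrt2$.
\item[(ii)] Let $U$ and $W$ be disjoint families of bounded functions whose union is orthonormal. Let $W$ be infinite, with members bounded by $1$. Suppose there is a sequence of bounded test functions with dense span, each orthogonal to all but finitely many members of $U\cup W$. Then $U^\perp$ has an infinite orthonormal basis bounded by $4$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Multiply the vector $(g,e_1,\dots,e_{d-1})^\top$ by the orthogonal matrix whose columns are the discrete Haar basis of $\mathbf R^d$. Each row has first entry $d^{-1/2}$. Its other nonzero entries have absolute values $2^{-r/2}$, one for each $r=1,\dots,\log_2d$, and these sum to at most $1+\sqrt2$.

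(ii) Subtract from each test function its projection on the closed span of $U\cup W$. The projection is a finite sum, so the differences are bounded. Their span is dense in $(U\cup W)^\perp$. The Gram--Schmidt process gives an orthonormal basis $\{g_t\}$ of this space consisting of bounded functions. Choose powers of two $d_t\ge\|g_t\|_\infty^2$, give each $g_t$ its own $d_t-1$ members of $W$, and apply (i). The resulting functions, together with the unused members of $W$, form an orthonormal basis of $U^\perp$ bounded by $2+\sqrt2$.
\end{proof}

The following is a form of Assouad's lemma.

\begin{lemma}\label{lm:assouad}
Let $v_1,\dots,v_d$ be orthonormal. Suppose that for every $\epsilon\in\{\pm1\}^d$ the function $f_\epsilon=f_0+\rho\sum_i\epsilon_iv_i$ is a density in $L^2$, and that $f_\epsilon\ge H>0$ wherever some $v_i\ne0$. If $n\rho^2\le H$, then every estimator satisfies
\[
\max_\epsilon E_{f_\epsilon}\|\hat f-f_\epsilon\|^2\ge e^{-4}d\rho^2/4 .
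\]
\end{lemma}

\begin{proof}
Let $\hat\epsilon_i=\sign\langle\hat f-f_0,v_i\rangle$. By Bessel's inequality the loss is at least $\rho^2\sum_i\one\{\hat\epsilon_i\ne\epsilon_i\}$. If $\epsilon$ and $\epsilon'$ differ in one place, then $\int(f_\epsilon-f_{\epsilon'})^2/f_{\epsilon'}\le4\rho^2/H$. The corresponding samples thus have Kullback--Leibler divergence at most $4$. By Lemma 2.6 of \cite{tsybakov}, the two error probabilities of any test between them sum to at least $e^{-4}/2$. Averaging over $\epsilon$ gives the claim.
\end{proof}

\begin{lemma}\label{lm:median}
Let $V\ge5$ be odd, and let $Z$ be the median of independent variables $Z_1,\dots,Z_V$ with $E|Z_v-\theta|\le\eta$. With $\lambda=16\eta$,
\[
E(|Z-\theta|-\lambda)_+^2\le4\lambda^22^{-V},\qquad E(Z-\theta)^2\le768\eta^2 .
\]
\end{lemma}

\begin{proof}
If $|Z-\theta|>t$, then more than half of the $Z_v$ deviate from $\theta$ by more than $t$. For $t\ge\eta$, Markov's inequality and a union bound give $P(|Z-\theta|>t)\le(4\eta/t)^{V/2}$. The first expectation is therefore at most
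\[
\int_\lambda^\infty2t(4\eta/t)^{V/2}\,dt=\frac{2\lambda^22^{-V}}{V/2-2}\le4\lambda^22^{-V}.
\]
The second is at most $2\lambda^2+8\lambda^22^{-V}\le3\lambda^2$.
\end{proof}

\end{document}
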